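# Dimension-Free Tightness of the Tighter Bayesian Cramér-Rao Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tighter Bayesian Cramér-Rao bound (TBCRB) is the average of the inverse posterior Fisher information. We ask how many observations bring it close to the minimum mean-square error (MMSE), and how this number depends on the number of parameters. We first prove a converse to the TBCRB whose constant depends only on the normalized third derivative of the log-posterior. For exponential families with conjugate priors, we obtain a dichotomy in terms of a skewness index $\kappa$. With $N$ observations, the worst-case ratio of the MMSE to the TBCRB is $1+\kappa^2/(2N)+o(1/N)$ if $\kappa$ is finite, and is infinite for every $N$ otherwise. If the sufficient statistic is log-concave, two observations suffice in every dimension: the ratio is below 38 for all $N\ge2$, and is $1+O(1/N)$ with a universal constant. One observation does not suffice.

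## I. Introduction

### A. Background on the tightness of Bayesian lower bounds

A lower bound on the mean-square error is a useful benchmark only if it lies near the MMSE. The Bayesian Cramér-Rao bound (BCRB) [1], the simplest member of the Weiss-Weinstein family [2], often does not, even for large samples. Chaumette and Fritsche [3] strengthened the bounds of this family by applying the covariance inequality under the posterior and averaging afterwards. Bacharach, Fritsche, Orguner and Chaumette [4] extended the construction to vector parameters and studied the resulting TBCRB. They showed that the TBCRB for a scalar parameter is attained only when the posterior is Gaussian. They also examined exact attainment in conjugate exponential families, and treated a scalar example in which the bound is attained asymptotically.

These results do not say how far the TBCRB is from the MMSE when $K$ parameters are estimated from $N$ observations. Later work gives a different bound, due to Aharon and Tabrikian [5], whose tightness is also asymptotic. One could try to use finite-sample Gaussian approximations of the posterior [6]–[8]. Their errors grow with the dimension, or with an effective dimension, and approximation in total variation requires $N\gg K^2$ in general [8].

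Two recent inequalities are closer to our subject. Dorn *et al.* [9, Th. A.1] compare the mean of a random matrix with the mean of its inverse, for Wishart densities restricted to affine subspaces. Brazitikos [10] associates with each log-concave law another law whose Fisher information is near its inverse covariance in any dimension. Neither result bounds the Cramér-Rao gap of a given posterior.

We show that tightness of the TBCRB is governed by skewness, and that the dimension plays no separate role.

1. For any model whose posteriors satisfy a third-derivative condition, the MMSE matrix is at most an explicit multiple of the TBCRB (Theorem 1). The threshold in the condition and the first-order term of the multiple are optimal.
2. In a conjugate exponential family, the TBCRB is tight uniformly over the priors if and only if the skewness is bounded. We find the exact first-order gap (Theorems 2 and 3).
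3. For log-concave families, the least sample size that guarantees a universal ratio is two (Theorem 4). Only this last result uses the recent third-moment estimates of Chen and Klartag [11] and Letwin [12].

Section II introduces the class of posteriors, and Section III proves the converse inequality. Section IV deals with exponential families. Section V gives examples, which establish the optimality claims, and Section VI concludes.

### B. Notations, definitions and assumptions

The parameter $\theta$ lies in an open convex set $\Theta\subseteq\mathbb R^K$, and $x$ denotes the data. Posteriors have the form $q=e^{-W}$, where $W$ is smooth, has a positive definite Hessian, and tends to $+\infty$ at every boundary point of $\Theta$. We write
$$\eta=\nabla W,\qquad H=\nabla^2W,\qquad T=\nabla^3W .$$
The covariance matrix of $q$ is $C$, and its Fisher information is $F=\mathrm E_q[\eta\eta^{\mathrm T}]$. A subscript $x$ shows the dependence on the data. For the estimation of $\theta$,
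$$\mathbf{MMSE}=\mathrm E_x[C_x],\qquad \mathbf{TBCRB}=\mathrm E_x[F_x^{-1}],\qquad \mathbf{BCRB}=(\mathrm E_x[F_x])^{-1}.$$
To allow infinite information, inverses are understood as
$$u^{\mathrm T}F^{-1}u=\sup_w\big\{2u^{\mathrm T}w-\mathrm E_q(w^{\mathrm T}\eta)^2\big\}. \tag{1}$$
If $w^{\mathrm T}\eta\in L^2(q)$, integration by parts along lines parallel to $w$ gives
$$\mathrm E_q[w^{\mathrm T}\eta]=0,\qquad \mathrm{Cov}_q(u^{\mathrm T}\theta,\,w^{\mathrm T}\eta)=u^{\mathrm T}w. \tag{2}$$
Hence $F^{-1}\preceq C$, and averaging gives the inequality $\mathbf{TBCRB}\preceq\mathbf{MMSE}$ of [4].

In Sections II and III the density $q$ is fixed, $\mathrm E$ means $\mathrm E_q$, and the following conventions apply.

- Repeated indices are summed, and $(H^{ij})=H^{-1}$.
- Inner products $\langle\cdot,\cdot\rangle$ and norms $|\cdot|$ of tensors at $\theta$ are the Euclidean (Frobenius) ones in linear coordinates where $H(\theta)=I$. Thus $|w|^2=w^{\mathrm T}Hw$ for a vector, and $|\nabla f|^2=\nabla f^{\mathrm T}H^{-1}\nabla f$. We put $\|\cdot\|^2=\mathrm E|\cdot|^2$.
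- $D^i=H^{ij}\partial_j$, so that $|Df|=|\nabla f|$. These operators commute, because $D^i=\partial/\partial\eta_i$.
- $T[v]_{ij}=T_{ijl}v^l$ and $(T\cdot U)_{ij}{}^{k}=T_{ijl}U^{lk}$. In coordinates where $H(\theta)=I$, $\mathrm{Sym}$ averages over permutations of the three indices.

## II. Classical variance inequalities for the posterior

### A. Background on the Brascamp-Lieb inequality

The adjoint of $\partial_i$ in $L^2(q)$ is $\partial_i^*=-\partial_i+\eta_i$. It satisfies
$$\partial_j\partial_i^*=\partial_i^*\partial_j+H_{ij}. \tag{3}$$
Let $\mathcal D$ be the domain of the closure of the form $\mathrm E\langle Df,Dg\rangle$ on $C_c^\infty(\Theta)$. The associated self-adjoint operator is $\mathcal Lf=\partial_i^*D^if$. The Brascamp-Lieb inequality [13] states that
$$\mathrm{Var}(f)\le\|Df\|^2,\qquad f\in\mathcal D. \tag{4}$$
Equivalently, $\mathcal L\ge1$ on functions of mean zero.

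It is well known that $\mathcal L\eta_i=\eta_i$; see [14]. The Cramér-Rao inequality therefore retains the part of the variance that lies at the eigenvalue 1. Our task is to bound the remaining part.

### B. A class of posteriors

**Definition 1.** Let $0\le b\le a$. The density $q$ belongs to $\mathcal S(a,b)$ if, at every point of $\Theta$,
$$|T[v]|^2\le4a|v|^2,\qquad |\mathrm{Sym}(T\cdot U)|^2\le4b|U|^2 \tag{5}$$
for all vectors $v$ and all symmetric matrices $U$.

Up to scaling, the first condition is the strong self-concordance of Laddha, Lee and Vempala [15]. Applied to the columns of $U$, it gives $|T\cdot U|^2\le4a|U|^2$. Thus one may always take $b=a$. A smaller $b$ will matter in Theorem 4.

**Proposition 1.** *Let $q\in\mathcal S(a,b)$ with $b<1$.*

*(i) There are $\chi_n\in C_c^\infty(\Theta)$ with $0\le\chi_n\uparrow1$ and $\sup|D\chi_n|\to0$. Consequently, $\mathcal D$ contains every smooth $f$ with $\|f\|+\|Df\|<\infty$.*

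*(ii) Each $\eta_i$ lies in $\mathcal D$, and $\mathrm E[f\eta]=\mathrm E\nabla f$ for smooth $f\in\mathcal D$. In particular, $F=\mathrm EH$ is finite.*

*(iii) $C\preceq \mathrm E[H^{-1}]\preceq(1+4a)C$.*

*Proof.* Take $U=vv^{\mathrm T}$ in (5) and pair with $v\otimes v\otimes v$. This gives $|T(v,v,v)|\le2\sqrt b\,|v|^3$. A symmetric trilinear form attains its norm on the diagonal [16, App. 1], so
$$|T(u,v,w)|\le2\sqrt b\,|u||v||w|. \tag{6}$$

(i) Fix $\theta$ with $DW(\theta)\ne0$. Put $v=-DW(\theta)/|DW(\theta)|$ and $\varphi(t)=W(\theta+tv)$. Then $\varphi''(0)=1$, and $(\varphi'')^{-1/2}$ is 1-Lipschitz by (6). Hence $\varphi''\le4$ on $[0,1/2]$ as long as the segment stays in $\Theta$. Since $W$ blows up at the boundary, the whole segment does stay in $\Theta$. Taylor's formula gives
$$\min W\le W(\theta)-\tfrac12|DW(\theta)|+\tfrac12 .$$
Thus $\ell=\ln(1+2(W-\min W))$ satisfies $|D\ell|\le2$. The sublevel sets of $W$ are compact in $\Theta$, since $e^{-W}$ is log-concave and integrable. Take $\chi_n=\chi(\ell/n)$, with $\chi$ smooth, nonincreasing, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. For $f$ as stated, $\chi_nf\to f$ in the form norm.

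(ii) Fix $w\ne0$ and let $f=(w^{\mathrm T}Hw)^{1/2}$. By (6), $|Df|\le\sqrt b f$. The bounded function $f_M=Mf/(M+f)$ satisfies the same inequality, so (4) gives
$$\sqrt{1-b}\,\|f_M\|\le \mathrm Ef_M .$$
Choose $L$ with $\Pr(f>L)\le(1-b)/4$. Then $\mathrm Ef_M\le L+\frac12\sqrt{1-b}\,\|f_M\|$. Hence $\|f_M\|$ is bounded in $M$, and $\mathrm EH$ is finite.

Next, $D(w^{\mathrm T}\eta)=w$ has finite norm $\|w\|$. Apply (4) to $M\tanh(w^{\mathrm T}\eta/M)$, writing the variance as half the mean squared difference of two independent copies. Fatou's lemma gives $w^{\mathrm T}\eta\in L^2(q)$. Finally, let $n\to\infty$ in $\mathrm E[\chi_nf\,w^{\mathrm T}\eta]=\mathrm E\langle w,D(\chi_nf)\rangle$, now for any smooth $f\in\mathcal D$.

(iii) Let $X=\chi_n^2H^{-1}u$ and $m=\mathrm E[\chi_n^2u^{\mathrm T}H^{-1}u]$. By (3) and (5),
$$\|\partial_i^*X^i\|^2=\|X\|^2+\mathrm E[\partial_iX^j\,\partial_jX^i]\le\big(1+4(\sqrt a+\sup|D\chi_n|)^2\big)m .$$
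Also $m=\mathrm{Cov}(u^{\mathrm T}\theta,\partial_i^*X^i)$. The Cauchy-Schwarz inequality and the limit $n\to\infty$ give the right-hand inequality. In particular $u^{\mathrm T}\theta\in\mathcal D$, and (4) gives the left-hand one. ∎

## III. A converse to the tighter Bayesian Cramér-Rao bound

### A. An estimate of second derivatives

Identity (7) below is the usual Bochner identity behind (4). The estimate (8) comes from differentiating once more, in such a way that no fourth derivative of $W$ has to be bounded.

**Proposition 2.** *Let $q\in\mathcal S(a,b)$ with $b<1$, and let $\varepsilon\ge0$. Suppose that smooth functions $\psi,f\in\mathcal D$ satisfy $(\mathcal L-1+\varepsilon)\psi=f$. Then $U=D^2\psi$ satisfies*
$$\|U\|^2=\mathrm E\langle Df,D\psi\rangle-\varepsilon\|D\psi\|^2, \tag{7}$$
$$(1+\varepsilon-b)\|U\|\le\|\nabla^2f\|+2\varepsilon\sqrt a\,\|D\psi\| . \tag{8}$$

*Proof.* Write $\psi^i=D^i\psi$ and $\chi=\chi_n$. Differentiating the equation and using (3), we get
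$$\partial_jf=\partial_i^*(\partial_j\psi^i)+\varepsilon\,\partial_j\psi . \tag{9}$$
Multiply by $\chi^2\psi^j$ and integrate by parts:
$$\mathrm E[\chi^2\langle Df,D\psi\rangle]=\|\chi U\|^2+2\mathrm E[\chi\langle U,D\psi\otimes D\chi\rangle]+\varepsilon\|\chi D\psi\|^2 .$$
The middle term is at most $2\|\chi U\|\,\|D\psi\|\sup|D\chi|$ in absolute value. Hence $\|\chi U\|$ stays bounded as $n\to\infty$, and (7) follows.

Differentiating (9) gives
$$\partial_k\partial_jf=\partial_i^*(\partial_k\partial_j\psi^i)+H_{ki}\,\partial_j\psi^i+\varepsilon\,\partial_k\partial_j\psi . \tag{10}$$
Let $S=D^3\psi$, which is a fully symmetric tensor. We have $\partial_j\psi=H_{jl}\psi^l$ and $\partial_j\psi^i=H_{jl}U^{li}$. At a point where $H=I$, it follows that
$$\partial_k\partial_j\psi=(T[D\psi]+U)_{jk},\qquad \partial_k\partial_j\psi^i=(T\cdot U+S)_{jki},\qquad \partial_iU^{jk}=S_{jki}.$$
Multiply (10) by $\chi^2U^{jk}$ and integrate by parts:
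$$\mathrm E[\chi^2\langle\nabla^2f,U\rangle]=\mathrm E[Q]+(1+\varepsilon)\|\chi U\|^2+\varepsilon\,\mathrm E[\chi^2\langle T[D\psi],U\rangle], \tag{11}$$
where
$$Q=\chi^2\langle T\cdot U+S,\,S\rangle+2\chi\langle T\cdot U+S,\,U\otimes D\chi\rangle .$$
Since $S$ is symmetric, $\langle T\cdot U,S\rangle=\langle\mathrm{Sym}(T\cdot U),S\rangle$. By (5),
$$\begin{aligned}Q&\ge(\chi|S|)^2-2(\sqrt b+|D\chi|)\,|U|\,\chi|S|-4\sqrt a\,|D\chi|\,|U|^2\\&\ge-\big[(\sqrt b+|D\chi|)^2+4\sqrt a\,|D\chi|\big]\,|U|^2 .\end{aligned}$$
We may assume $\|\nabla^2f\|<\infty$, and $\|U\|<\infty$ by (7). Letting $n\to\infty$ in (11) then yields
$$(1+\varepsilon-b)\|U\|^2\le\big(\|\nabla^2f\|+2\varepsilon\sqrt a\,\|D\psi\|\big)\|U\| .\qquad∎$$

### B. The converse inequality

For $\delta\ge0$, let $\Phi(\delta)\ge1$ be the solution of $\Phi-1=\delta\sqrt\Phi$. This increasing function satisfies
$$\Phi(\delta)=\Big(\frac\delta2+\sqrt{1+\frac{\delta^2}4}\Big)^2\le1+\delta+\delta^2 .$$

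**Theorem 1** (Converse inequality). *Let $q\in\mathcal S(a,b)$ with $b<1$, in any dimension.*

*(i) For smooth $g\in\mathcal D$ and $w=F^{-1}\mathrm E\nabla g$,*
$$0\le\mathrm{Var}(g)-(\mathrm E\nabla g)^{\mathrm T}F^{-1}(\mathrm E\nabla g)\le\frac{\|\nabla^2g-T[w]\|^2}{(1-b)^2}. \tag{12}$$

*(ii) With $\delta=2a/(1-b)$, we have $F^{-1}\preceq C\preceq\Phi(\delta)F^{-1}$.*

*In particular, if almost every posterior of a model belongs to $\mathcal S(a,b)$, then*
$$\mathbf{TBCRB}\preceq\mathbf{MMSE}\preceq\Phi\Big(\frac{2a}{1-b}\Big)\,\mathbf{TBCRB}. \tag{13}$$

*Proof.* By Proposition 1(ii), each $w^{\mathrm T}\eta$ lies in the kernel of $\mathcal L-1$. Conversely, any $\psi$ in this kernel is smooth by elliptic regularity, and (7) with $f=0$ and $\varepsilon=0$ gives $D^2\psi=0$. So $D\psi$ is a constant vector $w$, and $\psi=w^{\mathrm T}\eta$ because both have mean zero.

(i) The residual $r=g-\mathrm Eg-w^{\mathrm T}\eta$ belongs to $\mathcal D$. It is orthogonal to the constants and to the kernel just described. Its spectral measure $\omega$ for $\mathcal L$ is therefore carried by $(1,\infty)$, and $\int z\,d\omega(z)<\infty$. The total mass $\|r\|^2$ of $\omega$ is the middle member of (12).

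For $\varepsilon>0$, let $\psi$ be the mean-zero solution of $(\mathcal L-1+\varepsilon)\psi=r$. It is smooth by elliptic regularity. The spectral theorem and (7) give
$$\|U\|^2=\int\frac{z(z-1)}{(z-1+\varepsilon)^2}\,d\omega,\qquad \varepsilon^2\|D\psi\|^2=\int\frac{\varepsilon^2z}{(z-1+\varepsilon)^2}\,d\omega .$$
As $\varepsilon\downarrow0$, the first integral increases to $\int z/(z-1)\,d\omega$. The second tends to zero by dominated convergence. Hence (8) implies
$$\int\frac z{z-1}\,d\omega\le\frac{\|\nabla^2g-T[w]\|^2}{(1-b)^2}, \tag{14}$$
which proves (12).

(ii) Take $g=u^{\mathrm T}\theta$ with $u\neq0$. Put $V=u^{\mathrm T}Cu$ and $V_0=u^{\mathrm T}F^{-1}u=\|w\|^2$. By (5) and (14),
$$\int\frac z{z-1}\,d\omega\le\frac{4aV_0}{(1-b)^2}. \tag{15}$$
Now apply Proposition 2 with $\varepsilon=1$, $f=g-\mathrm Eg$ and $\psi=\mathcal L^{-1}f$. The spectral measure of $f$ is $\omega$ plus an atom of mass $V_0$ at 1. So (7) reads
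$$\|U\|^2=V-\|D\psi\|^2=\int\frac{z-1}z\,d\omega .$$
Since $\nabla^2f=0$, (8) gives $(2-b)^2\|U\|^2\le4a(V-\|U\|^2)$. Moreover $(2-b)^2+4a\ge4$, because $a\ge b$. Thus
$$\int\frac{z-1}z\,d\omega\le aV. \tag{16}$$
By the Cauchy-Schwarz inequality, (15) and (16) give
$$(V-V_0)^2=\Big(\int d\omega\Big)^2\le\delta^2\,VV_0 .$$
This is $V\le\Phi(\delta)V_0$. Averaging over $x$ proves (13). ∎

The right side of (12) vanishes exactly when $g$ is an affine function of the posterior score. Part (i) is therefore a quantitative form of the efficiency condition in [4, Sec. IV-C].

## IV. Uniform tightness in exponential family models

### A. Conjugate priors and skewness

Let $x_1,\dots,x_N$ be independent given $\theta$, each with density
$$h(x_n)\exp\big[\theta^{\mathrm T}t(x_n)-A(\theta)\big]$$
with respect to a fixed measure. The family is assumed regular and minimal. That is, $\Theta=\{A<\infty\}$ is open, and the covariance $\Sigma(\theta)=\nabla^2A(\theta)$ of $t$ is positive definite. By Fatou's lemma, $A$ blows up at the boundary of $\Theta$.

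The conjugate priors [17] are the probability densities proportional to $\exp[\theta^{\mathrm T}\mu-\lambda A(\theta)]$, with $\lambda>0$. The posterior then has
$$W=\nu A-\theta^{\mathrm T}s+\text{const},\qquad \nu=N+\lambda,\qquad s=\mu+\sum_nt(x_n).$$

**Definition 2.** The *worst-case ratio* $R_N$ is the least $R$ such that $\mathbf{MMSE}\preceq R\cdot\mathbf{TBCRB}$ for every conjugate prior. It is infinite if there is no such $R$. The *skewness index* is $\kappa=\sup_\theta\kappa(\theta)$, where
$$\kappa(\theta)=\max_{\|v\|_2=1}\big\|\mathrm E_{x|\theta}[(v^{\mathrm T}Y)\,YY^{\mathrm T}]\big\|_{\mathrm F},\qquad Y=\Sigma(\theta)^{-1/2}\big(t(x_1)-\nabla A(\theta)\big).$$

This third-moment norm is the one used by Eldan [18]. For $K=1$ it is the absolute skewness of $t$.

The tensor $\nabla^3A$ is the third central moment of $t$. In coordinates where $H(\theta)=I$, we therefore have $T=\nu^{-1/2}\mathrm E_{x|\theta}[Y^{\otimes3}]$. When $\kappa<\infty$, every posterior thus belongs to $\mathcal S(a,a)$ with
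$$a=\frac{\kappa^2}{4\nu}. \tag{17}$$
The same holds for the prior, with $\lambda$ in place of $\nu$.

### B. Families with bounded skewness

To identify the exact first-order gap, we need a consequence of Laplace's method. Fix $u\neq0$ and set
$$\gamma(\theta)=\big\|\Sigma^{-1/2}\,\nabla^3A[\Sigma^{-1}u]\,\Sigma^{-1/2}\big\|_{\mathrm F}^2 .$$
The maximum of $\gamma(\theta)/u^{\mathrm T}\Sigma(\theta)^{-1}u$ over $u$ is $\kappa(\theta)^2$.

**Proposition 3.** *Assume $\kappa<\infty$. Let $q_n\propto\exp[\nu_n(\theta^{\mathrm T}m_n-A(\theta))]$, where $\nu_n\to\infty$ and $m_n\to\nabla A(\theta_*)$. Then*
$$\nu_nu^{\mathrm T}C_nu\to u^{\mathrm T}\Sigma(\theta_*)^{-1}u,\qquad \liminf\nu_n^2\,u^{\mathrm T}(C_n-F_n^{-1})u\ge\tfrac12\gamma(\theta_*).$$

*Proof.* Write $\Sigma=\Sigma(\theta_*)$, and let $\theta_n=(\nabla A)^{-1}(m_n)$ for large $n$. The convex potential of $z=\sqrt{\nu_n}(\theta-\theta_n)$, normalized to vanish at 0, converges locally uniformly to $\frac12z^{\mathrm T}\Sigma z$. By convexity, the densities of $z$ have a common exponentially decaying bound. This proves the first limit. It also shows that the density of $y=\sqrt{\nu_n}(\nabla A(\theta)-m_n)$ converges locally uniformly to that of $\mathcal N(0,\Sigma)$.

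Since $\eta=\sqrt{\nu_n}\,y$, the gap $u^{\mathrm T}(C_n-F_n^{-1})u$ is the squared $L^2(q_n)$ distance from $u^{\mathrm T}\theta$ to the affine functions of $y$. Expanding $(\nabla A)^{-1}$ at $m_n$ gives, uniformly for bounded $y$,
$$\nu_nu^{\mathrm T}\theta=(\text{affine in }y)+\tfrac12y^{\mathrm T}Gy+o(1),\qquad G=-\Sigma^{-1}\nabla^3A[\Sigma^{-1}u]\,\Sigma^{-1}.$$
Restrict the integral to $\|y\|_2\le L$, let $n\to\infty$, and then let $L\to\infty$. The lower limit is at least the squared distance, under $\mathcal N(0,\Sigma)$, from $\frac12y^{\mathrm T}Gy$ to the affine functions. This equals $\frac12\mathrm{tr}[(G\Sigma)^2]=\frac12\gamma(\theta_*)$. ∎

**Theorem 2** (Bounded skewness). *If $\kappa<\infty$, then*
$$R_N\le\Phi\Big(\frac{2\kappa^2}{4N-\kappa^2}\Big)\ \text{ for all }N>\frac{\kappa^2}4,\qquad\text{and}\qquad \lim_{N\to\infty}N(R_N-1)=\frac{\kappa^2}2 .$$

*Proof.* The inequality follows from (13), (17) and $\nu\ge N$. It gives $\limsup N(R_N-1)\le\kappa^2/2$.

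For the reverse bound, fix $\theta_0$ and take the prior with $\lambda>\kappa^2/4$ and $\mu=\lambda\nabla A(\theta_0)$. As $N\to\infty$, $s/\nu\to\nabla A(\theta)$ almost surely. Proposition 3 and Fatou's lemma give
$$\liminf\nu^2u^{\mathrm T}(\mathbf{MMSE}-\mathbf{TBCRB})u\ge\tfrac12\mathrm E_\theta[\gamma(\theta)].$$
Proposition 1(iii), applied first to the posterior and then to the prior, gives
$$\nu\,u^{\mathrm T}\mathbf{TBCRB}\,u\le \mathrm E_\theta[u^{\mathrm T}\Sigma(\theta)^{-1}u]\le(\lambda+\kappa^2)\,\mathrm{Var}_\theta(u^{\mathrm T}\theta).$$
Therefore
$$\liminf N(R_N-1)\ge\frac{\mathrm E_\theta[\gamma(\theta)]}{2(\lambda+\kappa^2)\,\mathrm{Var}_\theta(u^{\mathrm T}\theta)} .$$
Now let $\lambda\to\infty$. The prior concentrates at $\theta_0$, so $\liminf\mathrm E_\theta[\gamma]\ge\gamma(\theta_0)$. By Proposition 3, the denominator tends to $2u^{\mathrm T}\Sigma(\theta_0)^{-1}u$. Taking the supremum over $u$ and $\theta_0$ completes the proof. ∎

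For $\nu>\kappa^2/4$, Proposition 1(iii) also controls the expected Cramér-Rao bound $\mathbf{ECRB}=\mathrm E_\theta[(N\Sigma)^{-1}]$:
$$\mathbf{MMSE}\preceq\frac N\nu\,\mathbf{ECRB}\preceq\Big(1+\frac{\kappa^2}\nu\Big)\mathbf{MMSE}.$$
Together with Theorem 2, this is a finite-sample counterpart of the equivalence between the TBCRB and the ECRB found for the example of [4, Prop. 5].

### C. Families with unbounded skewness

We use two standard facts about a log-concave density $q$ on $\mathbb R^K$ that is isotropic, meaning that it has mean 0 and covariance $I$.

- (F1) $\mathrm E_q[-\ln q]\le K-\ln\max q$; see [19]. By Jensen's inequality, this implies $\max q\le e^Kq(0)$.
- (F2) For a unit vector $u$, the variable $u^{\mathrm T}\theta$ has density at most 1, is nonnegative with probability at least $1/e$, and has a universally bounded fourth moment [20, Sec. 5].

**Theorem 3** (Unbounded skewness). *If $\kappa=\infty$, then $R_N=\infty$ for every $N$. This remains true if the priors are restricted to any one value of $\lambda>0$.*

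*Proof.* Fix $N$ and $\lambda$, and choose points $\theta_j$ with $\kappa(\theta_j)\to\infty$. The conjugate priors with this $\lambda$ form a minimal exponential family in $\mu$. It is regular, because log-concave densities have exponential tails. Its means therefore cover the interior $\Theta$ of its convex support [21, Th. 3.6].

Let $q$ be the prior with mean $\theta_j$. An affine change of parameter affects neither the skewness nor the ratio under study, so we may assume that $q$ is isotropic and $\theta_j=0$. We drop the index $j$. All limits below are taken along this sequence, and all bounds are uniform in it.

Let $P_0$ and $\mathrm E_0$ refer to the data under $\theta=0$. Put $Z=t(x_1)-\nabla A(0)$ and $\Lambda(\theta)=\ln\mathrm E_0e^{\theta^{\mathrm T}Z}\ge0$. For some vector $\alpha$,
$$q(\theta)=q(0)\exp[-\alpha^{\mathrm T}\theta-\lambda\Lambda(\theta)].$$
By (F1), $\mathrm E_q\Lambda\le K/\lambda$.

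*Step 1: a direction of small variance.* The convex set $\{\Lambda\le10K/\lambda\}$ has prior probability at least $0.9$. It contains the ball of radius $1/4$ centered at 0. Otherwise it would miss a half-space whose probability is at least $1/e-1/4>0.1$, by (F2). Hence every moment of $Z$ under $P_0$ is bounded.

Since $\kappa(0)\to\infty$, the least eigenvalue of $\Sigma(0)$ must tend to zero. Let $v$ be a corresponding unit eigenvector. Then $v^{\mathrm T}Z\to0$ in $L^2(P_0)$, and hence in $L^r(P_0)$ for every finite $r$.

*Step 2: control of likelihood ratios.* For $p>1$, log-concavity and (F1) give $q(\theta/p)\ge e^{-K(1-1/p)}q(\theta)$. Thus the set $B=\{\theta:\Lambda(p\theta)\le M\}$ has prior probability at least
$$p^{-K}e^{-K(1-1/p)}\Big(1-\frac K{\lambda M}\Big).$$
This is arbitrarily close to 1 for $p$ near 1 and $M$ large. For $\theta\in B$, the likelihood ratio $e^{\theta^{\mathrm T}Z-\Lambda(\theta)}$ has $L^p(P_0)$ norm at most $e^M$. Hölder's inequality then has two consequences.

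- The function $\partial_v\Lambda(\theta)=\mathrm E_0[v^{\mathrm T}Z\,e^{\theta^{\mathrm T}Z-\Lambda(\theta)}]$ tends to zero in probability under $q$.
- A statistic of the $N$ observations that is bounded in probability under $P_0$ is also bounded in probability under the marginal law of $x$.

*Step 3: an auxiliary density with large information.* Put $c=\exp(-NK/\lambda-K)$ and $\epsilon=c/4$. Let $\pi$ be the probability density proportional to $q\exp[-N\Lambda-\epsilon\|\theta\|_2^2]$. By Jensen's inequality its normalizing constant is at least $c$, so $\pi\le q/c$. Let $\Gamma=\mathrm{Cov}_\pi(\nabla\Lambda)$, a quadratic form that may take infinite values.

We claim that $v^{\mathrm T}\Gamma v\to\infty$. Suppose it were bounded along a subsequence. Applying (2) to $\pi$ gives
$$1=\nu\,\mathrm{Cov}_\pi(v^{\mathrm T}\theta,\partial_v\Lambda)+2\epsilon\,\mathrm{Var}_\pi(v^{\mathrm T}\theta)\le\nu\,\mathrm{Cov}_\pi(v^{\mathrm T}\theta,\partial_v\Lambda)+\tfrac12 .$$
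But $\partial_v\Lambda$ tends to zero in probability under $\pi$ and has bounded variance. It therefore tends to zero in $L^{4/3}(\pi)$. Since $v^{\mathrm T}\theta$ is bounded in $L^4(\pi)$, the covariance tends to zero, a contradiction.

It follows that there are unit vectors $u$ with $u^{\mathrm T}\Gamma^{-1}u\to0$, in the sense of (1). If $\Gamma$ is finite, take a top eigenvector. Otherwise take a vector orthogonal to the subspace on which $\Gamma$ is finite.

*Step 4: transfer to the posteriors.* Let $z=\sum_n(t(x_n)-\nabla A(0))$. The posterior is $q\,e^{\theta^{\mathrm T}z-N\Lambda}/L(x)$, where $\mathrm E_0L=1$. Since $\theta^{\mathrm T}z\ge-\epsilon\|\theta\|_2^2-\|z\|_2^2/(4\epsilon)$,
$$p(\theta\,|\,x)\ge\beta(x)\,\pi(\theta),\qquad \beta(x)=\frac{c\,e^{-\|z\|_2^2/(4\epsilon)}}{L(x)} .$$
The statistic $1/\beta$ is bounded in probability under $P_0$, and so under the marginal law by Step 2.

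By (F2), the one-dimensional marginals of $\pi$ have densities at most $1/c$, and hence variances at least $c^2/12$. Consequently
$$C_x\succeq\frac{c^2}{12}\,\beta(x)\,I,\qquad F_x\succeq\nu^2\beta(x)\,\Gamma .$$
The first inequality keeps $u^{\mathrm T}\mathbf{MMSE}\,u$ bounded away from zero. The second shows that $u^{\mathrm T}F_x^{-1}u\to0$ in probability. These variables are uniformly integrable, since
$$\mathrm E_x(u^{\mathrm T}F_x^{-1}u)^2\le\mathrm E_x(u^{\mathrm T}C_xu)^2\le\mathrm E_q(u^{\mathrm T}\theta)^4 .$$
Hence $u^{\mathrm T}\mathbf{TBCRB}\,u\to0$, and $R_N=\infty$. ∎

### D. Particular case: log-concave sufficient statistics

Let $Y$ be an isotropic log-concave vector in $\mathbb R^K$, and put $M_k=\mathrm E[Y_kYY^{\mathrm T}]$. For all vectors $v$ and symmetric matrices $U$,
$$\Big\|\sum_kv_kM_k\Big\|_{\mathrm F}^2\le8\|v\|_2^2,\qquad \sum_k\mathrm{tr}(UM_kUM_k)\le4\,\mathrm{tr}\,U^2. \tag{18}$$
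The first estimate is due to Letwin [12, proof of Th. 1.1].

The second is also known (see [22, Lemma 2.3]), and we recall its derivation. Under the regularity assumptions of [11], the Hessian of the moment map of $Y$ gives a random symmetric matrix $\tau$ such that
$$\mathrm E\tau=I,\qquad M_k=2\mathrm E[(\tau-I)Y_k],\qquad \mathrm E\,\mathrm{tr}(U\tau U\tau)\le2\,\mathrm{tr}\,U^2 .$$
These are [11, Eq. (11)], [11, Lemma 3.7] and [12, Th. 2.5]. For $U\succeq0$, Bessel's inequality gives
$$\sum_k\|U^{1/2}M_kU^{1/2}\|_{\mathrm F}^2\le4\,\mathrm E\|U^{1/2}(\tau-I)U^{1/2}\|_{\mathrm F}^2\le4\,\mathrm{tr}\,U^2 .$$
For general $U$, replacing its eigenvalues by their absolute values can only increase the second sum in (18). The regularity assumptions are removed by approximation in moments, as in [11, Sec. 3].

**Theorem 4** (Two observations suffice). *Suppose that $t(x_1)$ has a log-concave density on $\mathbb R^K$ for one value of $\theta$, and hence for all. Take any proper prior on $\Theta$ proportional to*
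$$\exp\big[\theta^{\mathrm T}\mu-\lambda A(\theta)-\tfrac12\theta^{\mathrm T}P\theta\big],\qquad\lambda\ge0,\quad P\succeq0 .$$
*If $\nu=N+\lambda>4/3$, then*
$$\mathbf{TBCRB}\preceq\mathbf{MMSE}\preceq\Phi\Big(\frac{12}{3\nu-4}\Big)\,\mathbf{TBCRB}. \tag{19}$$
*In particular, $\mathbf{MMSE}\preceq38\,\mathbf{TBCRB}$ whenever $N\ge2$, whatever the dimension.*

*Proof.* Fix $\theta$, and let $\xi\sim\mathcal N(0,P/\nu)$ be independent of $x_1$. The vector $t(x_1)+\xi$ is log-concave. Its covariance is $H/\nu$ and its third central moment is $T/\nu$. Let $Y$ be its isotropic version. In coordinates where $H(\theta)=I$, the matrices $T_k=(T_{ijk})_{ij}$ equal $M_k/\sqrt\nu$.

The first estimate in (18) shows that we may take $a=2/\nu$. Expanding the symmetrization and using both estimates gives
$$|\mathrm{Sym}(T\cdot U)|^2=\frac13|T\cdot U|^2+\frac23\sum_k\mathrm{tr}(UT_kUT_k)\le\frac{16}{3\nu}|U|^2 .$$
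So we may take $b=4/(3\nu)$, and (19) is (13). For $\nu\ge2$, the factor is at most $\Phi(6)=19+6\sqrt{10}<38$. ∎

The choice $b=a$ would require $\nu>2$, and would give no uniform constant at $N=2$. The symmetrization in (5) is what removes this obstacle. The factor in (19) is below $1.6$ for $N\ge10$ and below $1.05$ for $N\ge100$, even when $K$ is much larger than $N$.

## V. Study of three examples

### A. Rate of an exponential distribution

Let $p(x_n|\theta)=\theta e^{-\theta x_n}$ for $x_n>0$. This family is log-concave, with $A=-\ln\theta$ and $\kappa=2$. The posterior is a gamma density with shape $\nu+1$ and rate $|s|$. For $\nu>1$,
$$C_x=\frac{\nu+1}{s^2},\qquad F_x^{-1}=\frac{\nu-1}{s^2},\qquad \mathrm{MMSE}=\frac{\nu+1}{\nu-1}\,\mathrm{TBCRB}.$$
This has the following consequences.

- Here $a=b=1/\nu$, and the ratio equals $1+\delta$ exactly. So the constant $\Phi(\delta)\le1+\delta+\delta^2$ of Theorem 1 is optimal to first order.
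- The gamma density of shape 2 belongs to $\mathcal S(1,1)$ and has infinite Fisher information. So the condition $b<1$ cannot be relaxed to $b\le1$.
- For $N=1$ the ratio is $1+2/\lambda$, which is unbounded as $\lambda\to0$. So Theorem 4 has no universal constant for one observation.
- The classical information $\mathrm E_x[F_x]=\nu\,\mathrm E_\theta[\theta^{-2}]$ is infinite when $\lambda\le1$. The BCRB is then zero for every $N$, so Theorems 2 and 4 have no analogue for the classical bound.

### B. Precision matrix of a Gaussian vector

A multivariate relative of the example in [4, Sec. V] is $x_n\sim\mathcal N(0,\theta^{-1})$, where $\theta$ is a $d\times d$ precision matrix. Here $K=d(d+1)/2$ and $A=-\frac12\ln\det\theta$.

By invariance under congruence, it suffices to compute $\kappa$ at $\theta=I$. There the Hessian of $A$ is the inner product $\frac12\mathrm{tr}(UV)$. For this inner product, $\nabla^3A[V]$ is the operator $U\mapsto-(VU+UV)$. If $V$ has eigenvalues $v_i$, the squared Frobenius norm of this operator is
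$$\sum_{i\le j}(v_i+v_j)^2=(d+2)\sum_iv_i^2+\Big(\sum_iv_i\Big)^2 .$$
Maximizing subject to $\frac12\sum_iv_i^2=1$ gives $\kappa^2=4(d+1)$. By Theorem 2,
$$R_N\le\Phi\Big(\frac{2(d+1)}{N-d-1}\Big)\ \text{ for }N>d+1,\qquad R_N=1+\frac{2(d+1)}N+o\Big(\frac1N\Big).$$
Thus $N\gg\sqrt K$ observations make the TBCRB tight.

The sufficient statistic $-\frac12x_nx_n^{\mathrm T}$ is not log-concave, although each of its scalar projections has absolute skewness at most $\sqrt8$. A bound on scalar skewness alone therefore does not give a dimension-free rate.

### C. Log-rate of a Poisson distribution

For Poisson observations, $A=e^\theta$ and $\kappa(\theta)=e^{-\theta/2}$ is unbounded, so Theorem 3 applies. This can be checked directly. We have $F_x=s\ge\mu$ and $C_x=\sum_{k\ge0}(s+k)^{-2}$. All the counts vanish with probability $(\lambda/\nu)^\mu$, and in that case $s=\mu$. Hence, for every $N$,
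$$\frac{\mathrm{MMSE}}{\mathrm{TBCRB}}\ge\frac1\mu\Big(\frac\lambda\nu\Big)^\mu\longrightarrow\infty\qquad\text{as }\mu\to0 .$$

## VI. Concluding remarks

The TBCRB equals the MMSE only for Gaussian posteriors, but it is close to the MMSE under a much weaker condition that does not involve the dimension. For the natural parameter of a conjugate exponential family, bounded skewness is necessary and sufficient for uniform tightness, and the worst relative gap is asymptotic to $\kappa^2/(2N)$ when $\kappa>0$.

Over all log-concave families in all dimensions, the worst ratio is infinite for $N=1$. For $N\ge2$ it lies between $(N+1)/(N-1)$ and $\Phi(12/(3N-4))$. We have not determined its exact value, nor whether $\Phi(\delta)$ can be replaced by $1+\delta$ in Theorem 1.
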